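\documentclass[3p,12pt,sort&compress]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\TOL}{\mathrm{TOL}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\bias}{bias}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{frontmatter}
\title{Limits of fast Bayesian experimental design: bias in the expected
information gain with a fixed number of forward solves per sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Laplace-based estimators of the expected information gain spend a few forward
solves on each outer sample, and their bias decreases with the number $N_e$ of
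repeated experiments. We ask how fast the worst-case bias can decrease when each
sample may use $M$ exact solves, placed randomly and adaptively. We consider
Gaussian noise, a positive $C^1$ prior on a convex body in $\R^d$, and
sufficiently smooth forward models with a Lipschitz inverse. The budget $M$ is
fixed while $N_e\to\infty$. For scalar models, the smallest bias has exact order
$N_e^{-\lfloor M^2/2\rfloor}$. In every fixed dimension, the optimal exponent
grows like $M^{1+1/d}$. For $d\le2$ we find its leading constant; for $d=2$ the
exponent is asymptotic to $\frac{2\sqrt2}{3}M^{3/2}$. The bias cannot tend to
zero with fewer than $d+1$ solves, and for $d\ge2$ the best order with $d+1$
solves is the Laplace order $N_e^{-1}$. The lower bounds come from an exact
determinant identity for the expected information gain. The upper bounds are
attained with bounded variance.
\end{abstract}

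\begin{keyword}
Bayesian experimental design, Expected information gain, Monte Carlo, Laplace
approximation, Bias, Lower bounds.
\end{keyword}
\end{frontmatter}

\noindent AMS subject classification: 62K05, 65C05, 65Y20, 41A60

\section{Introduction}

This work studies how small the bias of a Monte Carlo estimator of the expected
information gain can be when the cost of each sample is capped. The double-loop
Monte Carlo (DLMC) estimator \cite{ryan} has a bias inversely proportional to its
number of inner samples. Monte Carlo with the Laplace approximation (MCLA)
\cite{long} has no inner loop. With $d$ parameters and forward differences it
costs $d+1$ solves per sample, and under regularity conditions its bias is
$\cO(N_e^{-1})$, where $N_e$ is the number of repetitions of the experiment.

Beck, Dia, Espath, Long and Tempone \cite{beck} use the Laplace approximation as
an importance distribution (DLMCIS) and optimize all three estimators for a
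tolerance $\TOL$. Leaving discretization aside, they find work $\TOL^{-2}$ for
MCLA, but only above a floor of order $N_e^{-1}$, and work $\TOL^{-3}$ for DLMCIS.
In their experiments, DLMCIS also shows the rate $\TOL^{-2}$ over a wide range,
because a handful of inner samples is enough. This raises the question we answer
here: with $M$ solves per sample, used in the best possible way, how low can the
floor be pushed?

Later work has reduced the cost by letting the inner sample size grow in a
multilevel hierarchy \cite{goda,beckml}, by making it random and unbounded (see
the review \cite{rainforth}), or by quasi-Monte Carlo sampling \cite{bartuska}.
For a fixed budget, two tools are available. The first is a more accurate
evidence, obtained from higher-order Laplace expansions \cite{katsevich} or from
adaptive quadrature. The Gauss--Hermite product rule with $M$ nodes has relative
error of order $N_e^{-\lfloor(M^{1/d}+2)/3\rfloor}$ in probability
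\cite{bilodeau}. The second is to correct the bias of the logarithm by the
jackknife \cite{nowozin} or by a randomized Taylor series \cite{blanchet}. A
Taylor series around the Laplace value, truncated after $M$ factors, has a
remainder whose exponent is linear in $M$. We know of no earlier bias bound with
a superlinear exponent, and of no lower bound on the bias that covers all
estimators with a given budget per sample.

For smooth forward models with a Lipschitz inverse, and positive $C^1$ priors on a
convex body, we show that the optimal exponent is of order $M^{1+1/d}$. It equals
$\lfloor M^2/2\rfloor$ for scalar models. Thus the two solves that MCLA spends on
a scalar problem suffice for bias $N_e^{-2}$, four solves suffice for $N_e^{-8}$,
and neither order can be improved. For $d\ge2$, in contrast, the order $N_e^{-1}$
is already the best possible with $d+1$ solves. We obtain the leading constant of
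the exponent for $d\le2$; for $d\ge3$ we determine it within a factor smaller
than two. All constants in front of the powers of $N_e$ depend on $M$.

Several ideas come from other fields. Two distributions with equal $M$-point
marginals are a standard way to prove query lower bounds \cite{bogdanov}.
Differential operators that annihilate functions of a few linear forms, and the
dual approximation results, appear in the theory of ridge functions
\cite{diaconis,linpinkus}. The induction in Lemma~\ref{lem:weight} is the
prolongation argument for secant varieties \cite{landsberg}. The constant for
$d=2$ rests on a theorem of Haiman \cite{haiman}.

The paper is organized as follows. Section~\ref{sec:setting} gives the setting
and the main theorem, and Section~\ref{sec:lower} gives the lower bound.
Section~\ref{sec:stencil} constructs an estimator that is optimal for scalar
models. Section~\ref{sec:is} constructs one whose exponent is asymptotically
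optimal for $d\le2$. Section~\ref{sec:examples} contains examples. The proofs are
in the appendices.

\section{Bayesian experimental design with a budget per sample}\label{sec:setting}

\subsection{Problem setting}

The data are $y_i=g(\theta)+\epsilon_i\in\R^q$, $i=1,\dots,N_e$, with independent
Gaussian errors and $q\ge d$. We absorb the noise covariance into $g$, so the
errors are standard normal. The sample mean
\[
Y=g(\theta)+\sigma\epsilon,\qquad \sigma=N_e^{-1/2},\qquad
\epsilon\sim\mathcal N(0,\mathrm{Id}_q),
\]
is sufficient. The prior lives on a compact convex set $\Theta\subset\R^d$ with
nonempty interior. Its density $\pi$ is positive and $C^1$ on $\Theta$ and zero
outside. Uniform priors on boxes are included.

Fix an integer $M\ge1$ and constants $0<\lambda<B$, and put $s=M(M+1)$. Any larger
$s$ gives the same results. The class $\cG$ consists of the smooth maps
$g:\R^d\to\R^q$ with
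\begin{equation}\label{eq:class}
\sup_{\R^d}|\nabla^kg|\le B\quad(1\le k\le s),\qquad
|g(\theta)-g(\theta')|\ge\lambda|\theta-\theta'|\quad(\theta,\theta'\in\Theta),
\end{equation}
where derivatives are measured in operator norm. A \emph{solve} is one exact
evaluation of $g$ at a point of $\R^d$. We count only solves. Constants $c,C>0$,
and those implied by $\cO$, may depend on $d,q,M,\lambda,B$ and the prior. They do
not depend on $g$, $\theta$, $\epsilon$ or $N_e$.

\subsection{Expected information gain}

Let $p$ be the density of $Y$. The expected information gain is
\begin{equation}\label{eq:entropy}
I(g)=\E\log\frac{p(Y|\theta)}{p(Y)}=-\int_{\R^q}p\log p\,dy-\frac q2\log(2\pi e\sigma^2).
\end{equation}
We will work in local coordinates around the outer sample $\theta$. Put
\[
U=\frac{\Theta-\theta}{\sigma},\qquad G_t(u)=\frac{g(\theta+tu)-g(\theta)}{t},
\qquad G_0(u)=Ju,\qquad J=\nabla g(\theta).
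\]
For $G:U\to\R^q$, define
\begin{equation}\label{eq:Z}
Z[G]=\int_U\exp\Big(-\frac12|\epsilon-G(u)|^2\Big)\pi(\theta+\sigma u)\,du,
\end{equation}
and let $\av{\cdot}_G$ be the average over $u$ under the normalized integrand.
Under $\av{\cdot}_{G_\sigma}$, the point $\theta+\sigma u$ follows the posterior
given $Y$. Moreover,
\begin{equation}\label{eq:local}
I(g)=I_0-\E\log Z[G_\sigma],\qquad I_0=-\frac q2-d\log\sigma.
\end{equation}

\begin{lemma}\label{lem:moments}
Suppose that $\lambda'|u|\le|G(u)|\le B'|u|$ on $U$, with $\lambda'>0$. Then
\[
|\log Z[G]|\le C(1+|\epsilon|^2),\qquad \av{|u|^k}_G\le C_k(1+|\epsilon|)^k\quad(k\ge0),
\]
with constants that also depend on $\lambda'$ and $B'$. The same holds, uniformly
in $R\ge1$, if $U$ is replaced throughout by $U\cap\{|u|\le R\}$.
\end{lemma}

The proof is in \ref{ap:moments}. Since $\Theta$ is convex, the lemma applies to
$G_t$ for all $0\le t\le\sigma$.

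\subsection{Estimators and main result}

An \emph{$M$-solve sample} $X$ draws a random seed, evaluates $g$ at points
$x_1,\dots,x_M$, and returns a real number $X(g)$. Each point, and the output, is
a measurable function of the seed and of the values seen so far. The rule may
depend on $N_e$, the prior and $\cG$. We require $\sup_{g\in\cG}\E|X(g)|<\infty$
and write
\[
\bias(X)=\sup_{g\in\cG}|\E X(g)-I(g)|.
\]
The estimator is the mean of $N$ independent copies of $X$. Our $M$ counts all
solves in one outer sample: data generation, mode search, finite differences and
inner samples. So the definition covers DLMC, MCLA, and DLMCIS with a capped mode
search, whenever they satisfy the integrability condition.

Let $\beta(M)$ be the supremum of all $b$ for which there are $M$-solve samples,
one for each $N_e$, with bias $\cO(N_e^{-b})$ and with variance bounded uniformly
in $g$ and $N_e$.

List the monomials in $d$ variables by nondecreasing degree, and let
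$0=e_0\le e_1\le\cdots$ be their degrees. Equivalently,
$e_k=\min\{r:\binom{r+d}{d}>k\}$. Define
\[
F(M)=\sum_{k=1}^M(e_k-1),\qquad
\overline\beta(M)=F(M)+\Big\lceil\frac{e_{M+1}}2\Big\rceil-1.
\]
For $d=1$ we have $\overline\beta(M)=\lfloor M^2/2\rfloor$. For fixed $d$ and
$M\to\infty$,
\[
\overline\beta(M)\sim F(M)\sim\frac{d}{d+1}(d!)^{1/d}M^{1+1/d}.
\]

\begin{theorem}\label{thm:main}
In the setting above, the following hold.
\begin{enumerate}
\item[(a)] There is $c>0$ such that, for all sufficiently large $N_e$, every
$M$-solve sample has $\bias(X)\ge cN_e^{-\overline\beta(M)}$, whatever its
variance.
\item[(b)] There are $M$-solve samples with bounded variance and bias
$\cO(N_e^{-\lceil F(M)/2\rceil})$. If $d=q=1$, there are such samples with bias
$\cO(N_e^{-\lfloor M^2/2\rfloor})$, so that $\beta(M)=\lfloor M^2/2\rfloor$.
\item[(c)] If $d\le2$, then $\beta(M)/F(M)\to1$ as $M\to\infty$, for every
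$q\ge d$. If $d\ge3$, then
$\liminf_{M\to\infty}\beta(M)/F(M)\ge\frac12(d+1)^{1/d}$.
\end{enumerate}
In particular, $\beta(M)=0$ for $M\le d$, and $\beta(d+1)=1$ for $d\ge2$.
\end{theorem}

The cost minimization in \cite{beck} requires the bias to be a fraction of $\TOL$.
By (a), no $M$-solve sample can meet this requirement on all of $\cG$ once
$\TOL<cN_e^{-\overline\beta(M)}$. Conversely, if $\TOL$ is at least twice the bias
of one of our samples, Chebyshev's inequality shows that $\cO(\TOL^{-2})$ solves
reach the tolerance at any fixed confidence level.

A finite linear combination of expectations of $M$-solve samples is again such an
expectation, since one term can be chosen at random. Hence (a) also covers
multilevel estimators whose most expensive sample uses $M$ solves. It does not
cover samples of unbounded cost, or methods that pool all solves into one
surrogate.

\section{A lower bound for all estimators}\label{sec:lower}

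\subsection{A determinant that annihilates $M$-solve samples}

Put $n=M+1$. Take smooth functions $a_1,\dots,a_n:\R^d\to\R$ and smooth, compactly
supported $b_1,\dots,b_n:\R^d\to\R^q$. For $A\in\R^{n\times n}$, set
\begin{equation}\label{eq:family}
g_A=g_0+\sum_{i,j=1}^nA_{ij}\,a_ib_j,\qquad
\Omega=\det\Big(\frac{\partial}{\partial A_{ij}}\Big)_{i,j=1}^n.
\end{equation}
One solve reveals information about only one linear combination of the rows of
$A$. For this reason Cayley's operator $\Omega$ annihilates the expectation of
every $M$-solve sample, in the sense of distributions. Its action on $I$ can be
computed exactly.

\begin{proposition}\label{prop:det}
Suppose that $g_A\in\cG$ for all $A$ in a closed ball $K$. Let $\chi$ be a smooth
probability density supported in $K$. Every $M$-solve sample satisfies
\begin{equation}\label{eq:test}
\bias(X)\ge\frac1{\|\Omega\chi\|_{L^1}}\Big|\int\chi(A)\,\Omega I(g_A)\,dA\Big|.
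\end{equation}
Moreover, with expectations taken in the model $g_A$,
\begin{equation}\label{eq:identity}
\Omega I(g_A)=\frac{(-1)^{n+1}(n-2)!}{\sigma^{2n}}\,
\E\det\Big(\E\big[a_i(\theta)\,b_j(\theta)\cdot(Y-g_A(\theta))\,\big|\,Y\big]\Big)_{i,j=1}^n.
\end{equation}
\end{proposition}

The proof is in \ref{ap:det}.

\subsection{Order of the bias}

We choose the $a_i$ and $b_j$ to be monomials of low degree, up to a cutoff. After
rescaling, the matrix in \eqref{eq:identity} tends to a matrix of Gaussian moments,
and Hermite polynomials decide whether it is singular. This gives
Theorem~\ref{thm:main}(a) in the following form, proved in \ref{ap:order}.

\begin{proposition}\label{prop:lower}
There are a family \eqref{eq:family} in $\cG$ and a density $\chi$, both
independent of $N_e$, such that
$N_e^{\overline\beta(M)}\int\chi(A)\,\Omega I(g_A)\,dA$ has a nonzero limit as
$N_e\to\infty$.
\end{proposition}

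The models in this family can be taken arbitrarily close to a linear model.

\section{Monte Carlo with randomized stencils}\label{sec:stencil}

\subsection{Expansion of the expected information gain}

Write $c_\alpha=\partial^\alpha g(\theta)/\alpha!\in\R^q$. The Taylor series of
$G_t(u)$ in $t$ is $\sum_{|\alpha|\ge1}t^{|\alpha|-1}c_\alpha u^\alpha$, so we give
each component of $c_\alpha$ the \emph{weight} $|\alpha|-1$. We write $c^\kappa$
for a monomial in the components of the $c_\alpha$ with $|\alpha|\ge2$, and
$[\kappa]$ for its total weight.

\begin{lemma}\label{lem:expansion}
For every integer $0\le w\le s-2$,
\begin{equation}\label{eq:expansion}
I(g)=I_0+\E\sum_{[\kappa]<w}\sigma^{[\kappa]}h_\kappa(J)\,c^\kappa
+\cO\big(N_e^{-\lceil w/2\rceil}\big).
\end{equation}
The functions $h_\kappa=h_\kappa(\,\cdot\,;\theta,\sigma)$ do not depend on $g$.
They are smooth on the set of injective $q\times d$ matrices. On compact subsets,
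they and each of their derivatives are bounded uniformly in $\theta$ and $\sigma$.
\end{lemma}

The proof is in \ref{ap:expansion}. The prior is kept exactly inside $h_\kappa$,
which accounts for the boundary of $\Theta$.

\subsection{The estimator}

A single sample need not determine the derivatives in \eqref{eq:expansion}. It is
enough to reproduce each term on average over a random choice of evaluation points.
The possible obstructions are polynomial identities among the moments of $M$ point
masses. Let $V_M$ be the set of sequences $(\xi_\alpha)_{|\alpha|\ge1}$ of the form
\begin{equation}\label{eq:moments}
\xi_\alpha=\sum_{m=1}^Mv_mx_m^\alpha,\qquad x_m\in\R^d,\quad v_m\in\R^q,\quad
\sum_{m=1}^Mv_m=0.
\end{equation}
We again give the components of $\xi_\alpha$ the weight $|\alpha|-1$. Put
$w_M=M^2-1$ if $d=q=1$, and $w_M=F(M)$ otherwise. In both cases
$F(M)\le w_M\le s-2$.

\begin{lemma}\label{lem:weight}
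A nonzero polynomial that vanishes on $V_M$ has weighted degree at least $w_M$.
\end{lemma}

\begin{proposition}\label{prop:stencil}
Let $M\ge d+1$ and $w=w_M$. Up to an error $\cO(\sigma^{w+1})$, the sum in
\eqref{eq:expansion} equals a sum of $L$ uniformly bounded terms. Each term is
computed from $\theta$, $\sigma$ and $M$ values of $g$. The number $L$ depends only
on $d$, $q$ and $M$.
\end{proposition}

Both are proved in \ref{ap:stencil}, where the terms are given by
\eqref{eq:Phi}. The sample draws $\theta\sim\pi$, picks one of the $L$ terms
uniformly, and returns $I_0$ plus $L$ times that term. Then $X-I_0$ is bounded, and
by Lemma~\ref{lem:expansion} the bias is $\cO(N_e^{-\lceil w_M/2\rceil})$. For
$M\le d$ we have $w_M=0$ and take $X=I_0$. Since
$\lceil(M^2-1)/2\rceil=\lfloor M^2/2\rfloor$, this proves
Theorem~\ref{thm:main}(b).

\section{Double-loop Monte Carlo with products of importance weights}\label{sec:is}

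\subsection{The estimator}

Our second estimator follows DLMCIS in changing the measure in the inner integral.
It uses a local polynomial model where DLMCIS uses a linear one, and it expands the
logarithm as in \cite{blanchet}. The new step is to reproduce high powers of the
inner average from weights at only a few points.

Let $D(m)$ be the least degree of a nonzero polynomial $S(u_1,\dots,u_n)$, over all
$n$, that is symmetric in the points $u_i\in\R^d$ and vanishes whenever they take
at most $m$ distinct values. The square of the determinant of the first $m+1$
monomials at $m+1$ points is such a polynomial. Hence
$D(m)\le2\sum_{k\le m}e_k\le m(m+1)$.

Let $M=\binom{r+d}{d}+m$ with $r\ge2$ and $m\ge1$, and write $D=D(m)$. Draw
$\theta$ and $\epsilon$. Let $T$ be the polynomial of degree at most $r$ that
interpolates $G_\sigma$ on a fixed unisolvent set containing $0$. This costs
$\binom{r+d}{d}$ solves. Primes on $Z$ and $\av{\cdot}$ will mean that $U$ is
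replaced by $U'=U\cap\{|u|\le\sigma^{-1/4}\}$. The importance weight is
\[
\ell(u)=\exp\Big(\frac12|\epsilon-T(u)|^2-\frac12|\epsilon-G_\sigma(u)|^2\Big),
\qquad\text{so that}\qquad Z'[G_\sigma]=Z'[T]\,\av{\ell}'_T.
\]

For $1\le n<D$, consider the symmetric polynomials in $n$ points of degree less
than $D$. By the definition of $D$, the evaluations at tuples with at most $m$
distinct entries span the dual of this space. So there are finitely many such
tuples $\bm u^{n,l}$, and polynomials $S_{n,l}$, with
\begin{equation}\label{eq:lagrange}
S=\sum_lS(\bm u^{n,l})\,S_{n,l}\qquad\text{for all symmetric $S$ of degree less than $D$.}
\end{equation}
Let $L$ now be the number of pairs $(n,l)$. Pick one pair uniformly and return
\begin{equation}\label{eq:X}
X=I_0-1_{\{|\epsilon|\le\sigma^{-1/8}\}}\Big(\log Z'[T]
+L\,\frac{(-1)^{n-1}}{n}\,\av{S_{n,l}}'_T\prod_{i=1}^n\big(\ell(u_i^{n,l})-1\big)\Big).
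\end{equation}
Here $\av{S_{n,l}}'_T$ averages the $n$ arguments independently. It needs no
further solves, and the product needs at most $m$.

\subsection{Order of the bias}

\begin{proposition}\label{prop:is}
For all sufficiently large $N_e$, the sample \eqref{eq:X} has uniformly bounded
variance and bias $\cO(N_e^{-b})$, where $b=\frac{r}{r+2}\cdot\frac{D(m)}2$.
\end{proposition}

\begin{lemma}\label{lem:degree}
If $d\le2$, then $D(m)=2\sum_{k=1}^me_k$. If $d\ge3$, then
$D(m)\ge\big((d+1)^{1/d}-o(1)\big)F(m)$ as $m\to\infty$.
\end{lemma}

The proofs are in \ref{ap:is}. For the finitely many remaining $N_e$ we take
$X=I_0$. Now fix $r$ and let $M\to\infty$, so that $F(m)/F(M)\to1$. Then let
$r\to\infty$. This gives the lower limits in Theorem~\ref{thm:main}(c). The upper
limit follows from part (a), because $\overline\beta(M)\sim F(M)$.

\section{Examples}\label{sec:examples}

\subsection{Example 1: Squared curvature from two solves}

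Let $d=q=1$. The terms of weight two in \eqref{eq:expansion} include $c_2^2$,
although two values of $g$ do not determine $c_2=g''(\theta)/2$. Let $Q_+$, $Q_-$
and $Q_0$ be the forward, backward and central difference quotients with step
$\sigma$. For a smooth function $f$, Taylor's formula gives
\[
f(Q_+)+f(Q_-)-2f(Q_0)=\sigma^2f''(J)\,c_2^2+\cO(\sigma^4).
\]
Each term on the left uses two solves, so a random choice among them estimates the
right side. The first obstruction appears at weight three. It is the Hankel
identity $\xi_1^2\xi_4-2\xi_1\xi_2\xi_3+\xi_2^3=0$ on $V_2$.

\subsection{Example 2: One and two parameters}

The nonlinear scalar example of \cite{beck} has a uniform prior and a forward model
with positive derivative. After a modification away from $\Theta$, it belongs to
$\cG$ for suitable $\lambda$ and $B$. The tomography example of \cite{beck} has
$d=2$; we have not checked \eqref{eq:class} for it. Table~\ref{tab} lists the
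exponents for small budgets in these two dimensions.

\begin{table}[ht]
\centering
\begin{tabular}{l|cccccccc}
$M$ & 1&2&3&4&5&6&7&8\\\hline
$\beta(M)$ for $d=q=1$ & 0&2&4&8&12&18&24&32\\
lower bound on $\beta(M)$ for $d=2$ & 0&0&1&1&2&3&4&5\\
upper bound on $\beta(M)$ for $d=2$ & 0&0&1&2&4&6&8&10
\end{tabular}
\caption{Bias exponents from Theorem~\ref{thm:main}(a) and (b).}\label{tab}
\end{table}

\section*{Conclusion}

A cap on the number of solves per sample puts a floor under the worst-case bias of
every estimator of the expected information gain. On the class \eqref{eq:class},
the floor is $N_e^{-\lfloor M^2/2\rfloor}$ for scalar models, and its exponent is
of order $M^{1+1/d}$ in general. Our estimators place their solves without looking
at $g$, so in the cases where the bounds match, a search for the posterior mode
cannot improve the order. We have not determined the leading constant for $d\ge3$,
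nor the exact exponent for every $M$ outside the scalar case. We have also not
tracked how the constants grow with $M$ or tested the estimators numerically.

\appendix

\section{Moment bounds}\label{ap:moments}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Since $\sigma\le1$ and $\Theta$ is convex, $U\cap\{|u|\le1\}$ contains
$\delta(\Theta-\theta)$ for a fixed $\delta>0$. On this set
$\frac12|\epsilon-G|^2\le|\epsilon|^2+B'^2$. Hence $Z[G]\ge ce^{-|\epsilon|^2}$.

If $|u|\ge4|\epsilon|/\lambda'$, then
\[
\tfrac12|\epsilon-G(u)|^2\ge\tfrac9{32}\lambda'^2|u|^2
\ge|\epsilon|^2+\tfrac7{32}\lambda'^2|u|^2.
\]
So this region contributes at most $C$ to $Z[G]$ and at most $C_k$ to
$\av{|u|^k}_G$. The remaining ball contributes at most $C|\epsilon|^d$ and
$(4|\epsilon|/\lambda')^k$, respectively. The argument is unchanged on
$U\cap\{|u|\le R\}$.
\end{proof}

\section{The determinant identity}\label{ap:det}

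\begin{proof}[Proof of Proposition~\ref{prop:det}]
\emph{Step 1: fixed points.} Fix $x_1,\dots,x_M\in\R^d$ and
$v_1,\dots,v_M\in\R^q$. Up to an additive constant, $\sum_mv_m\cdot g_A(x_m)$
equals $\Xi\cdot A$, where
\[
\Xi_{ij}=\sum_{m=1}^Ma_i(x_m)\,v_m\cdot b_j(x_m).
\]
This matrix has rank at most $M<n$. Therefore
\[
\int e^{\iu\Xi\cdot A}\,\Omega\chi\,dA=(-\iu)^n\det\Xi\int e^{\iu\Xi\cdot A}\chi\,dA=0.
\]
The function $\Omega\chi$ has integral zero, and its Fourier transform shows that
it is not identically zero. Let $\mu_+$ and $\mu_-$ be its positive and negative
parts, normalized to probability measures on $K$. By the last display,
$(g_A(x_1),\dots,g_A(x_M))$ has the same law under $\mu_+$ and $\mu_-$.

\emph{Step 2: adaptive points.} We claim that whenever two probability measures
$\mu_\pm$ on $K$ have this property for all fixed $M$-tuples, any rule with $M$
adaptive solves has the same output law under both. Condition on the seed and use
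induction on $M$; the case $M=0$ is trivial. The first point $x_1$ is now fixed,
and $g_A(x_1)$ has a common law. Let $\mu_\pm^y$ be the conditional laws of $A$
given $g_A(x_1)=y$. For almost every $y$, the vector $(g_A(x_2),\dots,g_A(x_M))$
has the same law under $\mu_+^y$ and $\mu_-^y$ for all rational $x_2,\dots,x_M$.
By continuity of $g_A$, this extends to all $x_2,\dots,x_M$. The induction
hypothesis applies to the rest of the rule, and the claim follows.

Thus $\int\E X(g_A)\,\Omega\chi\,dA=0$, and so
$|\int I(g_A)\,\Omega\chi\,dA|\le\bias(X)\|\Omega\chi\|_{L^1}$. Integration by
parts gives \eqref{eq:test}.

\emph{Step 3: the identity.} Let $\varphi_\sigma$ be the density of
$\sigma\epsilon$, so that
$p(y)=\int\varphi_\sigma(y-g_A(\theta))\pi(\theta)\,d\theta$. Inside this integral,
$\partial_{ij}=\partial/\partial A_{ij}$ acts as
$-a_i(\theta)\,b_j(\theta)\cdot\nabla_y$. Hence
$\partial_{ij}\partial_{i'j'}p=\partial_{ij'}\partial_{i'j}p$.

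Let $f(p)=p\log p$. By the chain rule, $\Omega f(p)$ is a sum over permutations
$\tau$ and partitions $\mathcal P$ of $\{1,\dots,n\}$ of the terms
\[
\operatorname{sgn}(\tau)\,f^{(|\mathcal P|)}(p)\prod_{P\in\mathcal P}
\Big(\prod_{i\in P}\partial_{i\tau(i)}\Big)p.
\]
If a block of $\mathcal P$ contains two indices $i\ne i'$, exchanging $\tau(i)$ and
$\tau(i')$ changes only the sign. So only the partition into singletons survives,
and
\[
\Omega f(p)=f^{(n)}(p)\det(\partial_{ij}p)=(-1)^n(n-2)!\,p\,\det(\partial_{ij}p/p).
\]
Finally,
$\partial_{ij}p/p=\sigma^{-2}\E[a_i\,b_j\cdot(Y-g_A)\,|\,Y=y]$. Insert this into
\eqref{eq:entropy}. Differentiation under the integral is allowed: for fixed
$\sigma$, the density $p$ has Gaussian tails, while $\log p$ and its derivatives
in $A$ grow at most polynomially in $y$.
\end{proof}

\section{Order of the lower bound}\label{ap:order}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
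Appending zero components to $g$ does not change $I$, so we may take $q=d$. Fix
$\mu\in(\lambda,B)$. We write $\bm1_i$ for the $i$th unit vector and $\He_k$ for
the monic Hermite polynomials of the standard normal law.

\emph{Step 1: a general family.} Let $\cS\subset\mathbb N_0^d$ be a downward closed
set of $M+2$ multi-indices that has a maximal element of the form $2\gamma\ne0$.
Take $g_0(\theta)=\mu\theta$ and
\[
a_\alpha(\theta)=\theta^\alpha\quad(\alpha\in\cS\setminus\{2\gamma\}),\qquad
b_\alpha(\theta)=\theta^{\alpha-\bm1_i}\,\bm1_i\quad(\alpha\in\cS\setminus\{0\}),
\]
where $i$ is the first index with $\alpha_i>0$. In \eqref{eq:family}, multiply the
$b_\alpha$ by a smooth cutoff equal to one on $\Theta$. Then $g_A\in\cG$ for small
$A$. Note that $b_\alpha(z)\cdot z=z^\alpha$.

A translation of the argument adds to each $a_\alpha$ a combination of the
$a_{\alpha'}$ of lower degree. The same is true of the $b_\alpha$. So, for each
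$Y$, we may center all these monomials at any point without changing the
determinant in \eqref{eq:identity}. Write $Y=g_A(\theta)+\sigma\epsilon$, center at
$\theta+\sigma J^{-1}\epsilon$, and put $z=u-J^{-1}\epsilon$. The entry with
indices $(\alpha,\alpha')$ becomes
\[
\sigma^{|\alpha|+|\alpha'|}\,
\big\langle z^\alpha\,b_{\alpha'}(z)\cdot(\epsilon-G_\sigma(u))\big\rangle_{G_\sigma}.
\]
Together with the factor $\sigma^{-2n}$, the powers of $\sigma$ multiply to
$N_e^{-b(\cS)}$, where
\[
b(\cS)=\sum_{\alpha\in\cS\setminus\{0\}}(|\alpha|-1)-|\gamma|.
\]
By Lemma~\ref{lem:moments}, the averages are bounded by a polynomial in
$|\epsilon|$. For $\theta$ in the interior of $\Theta$, dominated convergence shows
that they tend to
\[
\Gamma_{\alpha\alpha'}(J)=-\E\big[z^\alpha\,b_{\alpha'}(z)\cdot Jz\big],\qquad
z\sim\mathcal N\big(0,(J^TJ)^{-1}\big).
\]

At $J=\mu\,\mathrm{Id}$, this matrix is $-\mu\,\E[z^{\alpha+\alpha'}]$. A vector in
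its kernel is a polynomial with exponents in $\cS\setminus\{0\}$ that is orthogonal
to every $z^\alpha$ with $\alpha\in\cS\setminus\{2\gamma\}$. Among polynomials with
exponents in $\cS$, this orthogonal complement is one-dimensional. It is spanned by
$\prod_i\He_{2\gamma_i}(\mu z_i)$, because $\cS$ is downward closed and $2\gamma$
is maximal. That product has a nonzero constant term, so the kernel is trivial.

By continuity, $\det\Gamma(\nabla g_A(\theta))$ has one strict sign for all
$\theta\in\Theta$ and all $A$ in a small ball $K$. Hence
$N_e^{b(\cS)}\int\chi\,\Omega I(g_A)\,dA$ has a nonzero limit.

\emph{Step 2: choice of $\cS$.} Let $e=e_{M+1}$.
\begin{itemize}
\item If $e$ is even, take $M+2$ multi-indices of least degree, including
$2\gamma=e\bm1_1$. Then $b(\cS)=F(M)+e/2-1$.
\item If $e$ is odd and $e_M=e$, take $M+1$ multi-indices of least degree,
including $e\bm1_1$, and add $2\gamma=(e+1)\bm1_1$. Then $b(\cS)=F(M)+(e-1)/2$.
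\item If $e$ is odd, $e_M<e$ and $d\ge2$, then $e\ge3$. Take
$\cS=\{|\alpha|<e\}\cup\{e\bm1_1\}$ and $2\gamma=(e-1)\bm1_2$. Again
$b(\cS)=F(M)+(e-1)/2$.
\end{itemize}
In each case $b(\cS)=\overline\beta(M)$. Only $d=1$ with $M$ even remains.

\emph{Step 3: $d=1$ and $n=M+1$ odd.} Choose an increasing $g_0$ that satisfies
\eqref{eq:class} with slightly better constants and for which $\pi/g_0'$ is not
constant on $\Theta$. Either $\mu\theta$ or a small perturbation of it will do.
Let $\eta\ge0$ be a nonzero smooth function supported in a compact interval in the
interior of $\Theta$ on which $(\pi/g_0')'\ne0$. Take $a_i=\theta^{i-1}$ and
$b_j=\eta\,\theta^{j-1}$. Let $\psi$ be the inverse of $g_A$ on $g_A(\Theta)$, and
let $\rho=(\pi/g_A')\circ\psi$ be the density of $g_A(\theta)$. For all $A$ in a
small ball $K$, the derivative $\rho'$ has the same strict sign on
$g_A(\operatorname{supp}\eta)$.

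Let $\Delta$ be the Vandermonde product, and define
\[
H(z_1,\dots,z_n)=\prod_{k<l}\Big(\frac{\psi(z_k)-\psi(z_l)}{z_k-z_l}\Big)^2
\prod_k\eta(\psi(z_k))\rho(z_k).
\]
Extended by zero, $H$ is a symmetric $C^1$ function with compact support. We use
the formula
$\det(\int\theta^{i+j-2}d\nu)=\frac1{n!}\int\Delta^2\,d\nu^{\otimes n}$, valid for
compactly supported signed measures $\nu$, and substitute
$g_A(\theta_k)=y+\sigma u_k$. The expected determinant in \eqref{eq:identity}
becomes
\begin{equation}\label{eq:heine}
-\frac{\sigma^{n^2}}{n!}\int p(y)^{1-n}\,
\E\Big[\Delta(u)^2\,u_1\cdots u_n\,H(y+\sigma u_1,\dots,y+\sigma u_n)\Big]dy,
\end{equation}
where $u$ is standard normal in $\R^n$.

Let $\Theta'$ be a compact interval in the interior of $\Theta$ whose interior
contains $\operatorname{supp}\eta$. By Jensen's inequality, the determinant is at
most $C\,\E[\eta(\theta)^n|\sigma\epsilon|^n\,|\,Y]$ in absolute value. If
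$Y\notin g_A(\Theta')$ and $\eta(\theta)\ne0$, then $|\sigma\epsilon|\ge c$. So
such $Y$ contribute $\cO(e^{-c/\sigma^2})$.

On $g_A(\Theta')$, the density $p$ is bounded below and tends to $\rho$. Since $n$
is odd, $\E[\Delta^2u_1\cdots u_n]=0$. By Taylor's formula and symmetry, the
expectation in \eqref{eq:heine} is therefore
\[
\sigma\,c_n\,\frac{d}{dy}H(y,\dots,y)+o(\sigma),\qquad
c_n=\frac1n\E\Big[\Delta(u)^2\,u_1\cdots u_n\sum_ku_k\Big],
\]
uniformly in $y$ and $A$. Heine's formula \cite[Section~2.2]{szego} gives
$\E[\Delta^2\prod_k(t+u_k)]=\E[\Delta^2]\,\He_n(t)$. Since $\Delta$ is translation
invariant, Gaussian integration by parts yields
$nc_n=\E[\Delta^2]\,\He_n'(0)$. This is nonzero for odd $n$.

Finally, $H(y,\dots,y)=\omega\rho^n$ with
$\omega=(\eta\circ\psi)^n(\psi')^{n(n-1)}\ge0$, and
\[
\int\rho^{1-n}(\omega\rho^n)'\,dy=(n-1)\int\omega\rho'\,dy.
\]
The right side has one strict sign for $A\in K$. Hence $\int\chi\,\Omega I(g_A)\,dA$
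is asymptotic to a nonzero multiple of $\sigma^{n^2+1-2n}=N_e^{-M^2/2}$.
\end{proof}

\section{Expansion with respect to $N_e$}\label{ap:expansion}

\begin{proof}[Proof of Lemma~\ref{lem:expansion}]
Fix $\theta$ and $\sigma$, and let $\Lambda(t)=-\E_\epsilon\log Z[G_t]$ for
$0\le t\le\sigma$. The measure $\pi(\theta+\sigma u)\,du$ does not vary with $t$.
From $G_t(u)=\int_0^1\nabla g(\theta+\tau tu)u\,d\tau$ we get
\begin{equation}\label{eq:Gt}
|\partial_t^kG_t(u)|\le B|u|^{k+1}\qquad(0\le k<s).
\end{equation}
Each $t$-derivative of $\log Z[G_t]$ is a polynomial in averages of products of
$t$-derivatives of $-\frac12|\epsilon-G_t|^2$. By Lemma~\ref{lem:moments},
$\Lambda$ and its first $w+1$ derivatives are uniformly bounded. Thus
\[
\Lambda(\sigma)=\sum_{j=0}^w\sigma^j\Lambda_j+\cO(\sigma^{w+1}),\qquad|\Lambda_j|\le C.
\]

The coefficient of $t^k$ in $G_t$ has weight $k$, so
$\Lambda_j=\sum_{[\kappa]=j}h_\kappa(J)c^\kappa$. Here
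$h_0(J)=-\E_\epsilon\log Z[G_0]$. Every other $h_\kappa$ is the expectation over
$\epsilon$ of a fixed polynomial in averages $\av{Q}_{G_0}$, with $Q$ polynomial in
$(u,\epsilon,J)$. Derivatives in $J$ have the same form, so
Lemma~\ref{lem:moments} gives the stated bounds. With \eqref{eq:local}, this proves
the lemma for even $w$.

For odd $w$, we must also show that $\E\Lambda_w=\cO(\sigma)$. Let $\av{\cdot}_*$
be the Gaussian average obtained from $\av{\cdot}_{G_0}$ by replacing
$\pi(\theta+\sigma u)\,du$ with Lebesgue measure on $\R^d$. The formal series
$|\epsilon-\sum_\alpha t^{|\alpha|-1}c_\alpha u^\alpha|^2$ is invariant under
$(t,u,\epsilon)\mapsto(-t,-u,-\epsilon)$. So the expression for $\Lambda_w$
vanishes when all its averages are replaced by $\av{\cdot}_*$.

Put $\varrho(u)=\pi(\theta+\sigma u)/\pi(\theta)$ and
$\delta=\sigma+\min\{1,\sigma^2/\dist(\theta,\partial\Theta)^2\}$. For $u\in U$ we
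have $|\varrho-1|\le C\sigma|u|$. For $u\notin U$ we have $\varrho=0$ and
$\sigma|u|\ge\dist(\theta,\partial\Theta)$. In both cases
$|\varrho-1|\le C\delta(1+|u|^2)$. The identity
\[
\av{Q}_{G_0}-\av{Q}_*=\av{Q(\varrho-1)}_*-\av{Q}_{G_0}\av{\varrho-1}_*
\]
shows that the replacement changes each average by at most
$C\delta(1+|\epsilon|)^C$. Hence $|\Lambda_w|\le C\delta$. For a convex body,
$\mathbb P(\dist(\theta,\partial\Theta)\le x)\le Cx$, and so
$\E\delta=\cO(\sigma)$.
\end{proof}

\section{Construction of the randomized stencils}\label{ap:stencil}

\begin{proof}[Proof of Lemma~\ref{lem:weight}]
We use induction on $M$. Since $w_1=0$, let $M\ge2$, and let $P\ne0$ vanish on
$V_M$.

First, every partial derivative of $P$ vanishes on $V_{M-1}$. Indeed, start from
$M-1$ masses with moments $\xi$. Add a mass $tv$ at $x$ and subtract $tv$ from the
mass at $x_1$. The new moments lie in $V_M$. Differentiating at $t=0$ gives
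\[
\sum_\alpha(x^\alpha-x_1^\alpha)\,v\cdot\nabla_{\xi_\alpha}P(\xi)=0
\qquad\text{for all $x$ and $v$},
\]
and so every gradient is zero.

Second, $P$ involves a variable of weight at least $w_M-w_{M-1}$. There are at most
$M$ monomials of degree less than $e_M$. With unisolvent nodes, the moments of
orders $0,\dots,e_M-1$ can therefore be prescribed freely. So $P$ must involve some
$\xi_\alpha$ with $|\alpha|\ge e_M$, whose weight is at least $F(M)-F(M-1)$.

If $d=q=1$, we also move the nodes. The Jacobian of
$(v,x)\mapsto(\sum_mv_mx_m^k)_{0\le k<2M}$ is a confluent Vandermonde matrix with
some columns scaled by the $v_m$. It is nonsingular when the nodes are distinct and
the masses are nonzero, and we can choose such masses with sum zero. Hence
$(\xi_1,\dots,\xi_{2M-1})$ fills an open set. So $P$ involves some $\xi_k$ with
$k\ge2M$, whose weight is at least $2M-1=w_M-w_{M-1}$.

The derivative of $P$ in that variable is nonzero and vanishes on $V_{M-1}$. Its
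weighted degree is at least $w_{M-1}$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stencil}]
Fix $\kappa$ with $j=[\kappa]<w$. It suffices to treat the single term
$\sigma^jh_\kappa(J)c^\kappa$.

\emph{Step 1: choice of stencils.} A \emph{stencil} $l$ consists of nodes
$x_1^l,\dots,x_M^l$ and masses $v_m^l(\zeta)$ that are affine in
$\zeta\in\R^{q\times d}$ and satisfy
\[
\sum_mv_m^l(\zeta)=0,\qquad\sum_mv_m^l(\zeta)(x_m^l)^T=\zeta.
\]
Let $\xi^l(\zeta)$ be its moments \eqref{eq:moments}. If the nodes affinely span
$\R^d$, the linear map from masses with sum zero to first moments is onto. So every
configuration with such nodes belongs to a stencil. These configurations are dense,
because $M\ge d+1$.

Each stencil gives a row vector $(\xi^l(\zeta)^{\kappa'})_{[\kappa']=j}$ of
polynomials in $\zeta$. These rows have full rank over the field $\R(\zeta)$.
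Otherwise a nonzero polynomial vector $(P_{\kappa'}(\zeta))$ would annihilate them
all. Reading $\zeta$ as the matrix of first moments,
$\sum_{\kappa'}P_{\kappa'}(\zeta)\xi^{\kappa'}$ would then be a nonzero polynomial
of weight $j<w$ vanishing on $V_M$, contrary to Lemma~\ref{lem:weight}. By Cramer's
rule, there are finitely many stencils, polynomials $R_l$ and a polynomial $W\ne0$
with
\begin{equation}\label{eq:cramer}
\sum_lR_l(\zeta)\,\xi^l(\zeta)^{\kappa'}=W(\zeta)\,\delta_{\kappa\kappa'}
\qquad([\kappa']=j).
\end{equation}

\emph{Step 2: the coefficient.} Let $\mathcal J$ be the compact set of $q\times d$
matrices with singular values in $[\lambda,B]$. It contains $J$. Multiply
$h_\kappa$ by a fixed smooth cutoff that equals one near $\mathcal J$ and has
compact support among the injective matrices. By the Malgrange--Ehrenpreis theorem
\cite[Theorem~7.3.10]{hormander}, every nonzero differential operator with constant
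coefficients has a fundamental solution. Convolve with one for $W(-\iu\partial)$,
and multiply by the cutoff again. The result $f$ satisfies
$W(-\iu\partial)f=h_\kappa$ on $\mathcal J$.

A distribution has finite order on compact sets. So each derivative of $f$ is
bounded uniformly in $\theta$ and $\sigma$. We can therefore write
$f(J)=\int\widehat f(\zeta)e^{\iu\zeta\cdot J}d\zeta$, where $\widehat f$ decays
faster than any power, uniformly in $\theta$ and $\sigma$.

\emph{Step 3: the terms.} With $|\kappa|$ the ordinary degree of $c^\kappa$, define
\begin{equation}\label{eq:Phi}
\Phi_l(t)=\operatorname{Re}\bigg[\frac{\kappa!}{\iu^{|\kappa|}}
\int\widehat f(\zeta)R_l(\zeta)
\exp\Big(\frac{\iu}{t}\sum_{m=1}^Mv_m^l(\zeta)\cdot g(\theta+tx_m^l)\Big)d\zeta\bigg].
\end{equation}
For given $l$ and $t$, this uses $M$ solves. The masses sum to zero, so the
exponent equals $\iu\sum_mv_m^l(\zeta)\cdot G_t(x_m^l)$. By \eqref{eq:Gt}, $\Phi_l$
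extends to $t=0$, and it and its first $w+1$ derivatives are uniformly bounded.

The Taylor series of the exponent is
$\iu\zeta\cdot J+\iu\sum_{|\alpha|\ge2}t^{|\alpha|-1}\xi_\alpha^l(\zeta)\cdot c_\alpha$.
So the coefficient of $t^j$ in the exponential is
\[
e^{\iu\zeta\cdot J}\sum_{[\kappa']=j}\frac{\iu^{|\kappa'|}}{\kappa'!}\,
\xi^l(\zeta)^{\kappa'}c^{\kappa'}.
\]
By \eqref{eq:cramer}, the coefficient of $t^j$ in $\sum_l\Phi_l$ is
$c^\kappa\,W(-\iu\partial)f(J)=h_\kappa(J)c^\kappa$.

To extract it, solve the Vandermonde system
$\sum_{k=1}^{w+1}\omega_kk^i=\delta_{ij}$, $0\le i\le w$. Taylor's formula gives
\[
\sum_l\sum_{k=1}^{w+1}\omega_k\Phi_l(k\sigma)=\sigma^jh_\kappa(J)c^\kappa+\cO(\sigma^{w+1}).
\qedhere
\]
\end{proof}

\section{Analysis of the products of importance weights}\label{ap:is}

\begin{proof}[Proof of Proposition~\ref{prop:is}]
Write $G=G_\sigma$ and $\vartheta=r/(r+2)$, and let $\sigma$ be small. Both $D$ and
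$r+1$ are at most $s$.

\emph{Step 1: truncation.} By Lemma~\ref{lem:moments}, the event
$|\epsilon|>\sigma^{-1/8}$ contributes less than any power of $\sigma$ to
\eqref{eq:local}. From now on let $|\epsilon|\le\sigma^{-1/8}$. Markov's inequality
gives
\[
0\le1-Z'[G]/Z[G]\le\sigma^{k/4}\av{|u|^k}_G\le C_k\sigma^{k/8}\qquad\text{for every $k$}.
\]
So we may replace $\log Z[G]$ by $\log Z'[T]+\log\av{\ell}'_T$.

\emph{Step 2: derivatives of the weight.} We have $|\nabla^kG|\le B\sigma^{k-1}$
for $1\le k\le s$. At the interpolation nodes, $G$ differs from its Taylor
polynomial of degree $r$ by $\cO(\sigma^r)$. Hence so do the coefficients of $T$.
Since $G(0)=T(0)=0$, it follows that
\[
|G-T|\le C\sigma^r|u|(1+|u|)^r,\qquad
|\nabla^k(G-T)|\le C\sigma^{\max\{r,k-1\}}(1+|u|)^{r+1}\quad(0\le k\le s).
\]
In particular, $\frac\lambda2|u|\le|T(u)|\le2B|u|$ on $U'$, so
Lemma~\ref{lem:moments} applies to $T$.

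Now $\log\ell=(G-T)\cdot(\epsilon-G)+\frac12|G-T|^2$. On the ball
$|u|\le\sigma^{-1/4}$, this gives
$|\log\ell|\le C\sigma^{r-(r+2)/4}\le C\sigma$, because $r\ge2$. By the Leibniz
rule,
\[
|\nabla^k\log\ell|\le C\sigma^{\max\{r,k-2\}}(1+|u|+|\epsilon|)^C.
\]
Since $\max\{r,k-2\}\ge\vartheta k$, the chain rule gives, on the same ball,
\begin{equation}\label{eq:ell}
|\ell-1|\le C\sigma,\qquad
|\nabla^k\ell|\le C\sigma^{\vartheta k}(1+|u|+|\epsilon|)^C\quad(1\le k\le D).
\end{equation}

\emph{Step 3: the logarithm.} Let $\Psi_n(u_1,\dots,u_n)=\prod_i(\ell(u_i)-1)$. By
the first bound in \eqref{eq:ell},
\[
\log\av{\ell}'_T=\sum_{n=1}^{D-1}\frac{(-1)^{n-1}}n\av{\Psi_n}'_T+\cO(\sigma^D).
\]
The Taylor polynomial of $\Psi_n$ at the origin of degree $D-1$ is symmetric. By
\eqref{eq:ell}, it differs from $\Psi_n$ by at most
$C\sigma^{\vartheta D}(1+\sum_i|u_i|+|\epsilon|)^C$ when all $u_i$ lie in the ball.
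The fixed tuples $\bm u^{n,l}$ lie there for small $\sigma$. Apply
\eqref{eq:lagrange} to the Taylor polynomial, average, and use
Lemma~\ref{lem:moments}:
\[
\av{\Psi_n}'_T=\sum_l\av{S_{n,l}}'_T\,\Psi_n(\bm u^{n,l})
+\cO\big(\sigma^{\vartheta D}(1+|\epsilon|)^C\big).
\]
Comparing with \eqref{eq:X} and taking expectations, we find that the bias is
$\cO(\sigma^{\vartheta D})$. Lemma~\ref{lem:moments} and \eqref{eq:ell} also give
$|X-I_0|\le C(1+|\epsilon|)^C$, so the variance is bounded.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:degree}]
Let $S\ne0$ be as in the definition of $D(m)$. Among the tuples where $S\ne0$,
choose one with the least number $k+1$ of distinct entries. Then $k\ge m$. Let
$n_0,\dots,n_k$ be the multiplicities of its entries. Define $R(x_0,\dots,x_k)$ by
evaluating $S$ with $x_i$ repeated $n_i$ times. Then $R\ne0$ and
$\deg R\le\deg S$. By minimality, $R$ vanishes on every diagonal $x_i=x_j$.

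The gradient of $R$ vanishes there too. Indeed, at a point of this diagonal, the
symmetry of $S$ gives $\nabla_{x_i}R=n_iv$ and $\nabla_{x_j}R=n_jv$ with the same
vector $v$. Derivatives along the diagonal are zero. So $(n_i+n_j)v=0$, and the
gradients in the other points vanish as well. Thus $R$ lies in the square of the
ideal of each diagonal, over $\R$ and hence over $\mathbb C$.

If $d=1$, then $\prod_{i<j}(x_i-x_j)^2$ divides $R$. So
$\deg R\ge k(k+1)=2(e_1+\dots+e_k)$.

If $d=2$, we use Haiman's theorem \cite[Corollary~3.8.3]{haiman}: for any number of
points in $\mathbb C^2$ and any $j\ge1$, the intersection of the $j$th powers of
the ideals of the diagonals equals the $j$th power of the ideal generated by the
alternating polynomials. In a monomial that occurs in an alternating polynomial,
the $k+1$ points carry distinct exponents. Its degree is therefore at least
$e_0+\dots+e_k$. Taking $j=2$ gives $\deg R\ge2(e_1+\dots+e_k)$. The matching upper
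bound on $D(m)$ was noted in Section~\ref{sec:is}.

If $d\ge3$, let $r_j$ be the least degree of a nonzero polynomial on $\mathbb C^d$
that vanishes, with its gradient, at $j$ general points. The Alexander--Hirschowitz
theorem \cite{ah} implies that $r_j>r$ whenever $r\ge5$ and
$\binom{r+d}{d}\le(d+1)j$. Hence $r_j\ge((d+1)^{1/d}-o(1))e_j$. Fixing general
$x_0,\dots,x_{k-1}$ shows that $R$ has degree at least $r_k$ in $x_k$. Take a
monomial in $x_k$ of top degree that occurs in $R$. Its coefficient is a nonzero
polynomial in $x_0,\dots,x_{k-1}$ that vanishes, with its gradient, on the
remaining diagonals. By induction, $\deg R\ge r_1+\dots+r_k$, and the claim
follows.
\end{proof}

\end{document}
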